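\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Jopt}{J_{\mathrm{opt}}}
\newcommand{\Jobl}{J_{\mathrm{obl}}}
\newcommand{\Jsim}{J_{\mathrm{sim}}}
\newcommand{\mb}{\bar m}

\begin{document}

\title{Bounding the Worst-Case Performance Gap for Simple Versus Optimal Server Allocation and Routing Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Carlsson and Eager found numerically that simple server allocation policies, and state-oblivious routing between two sites, are often close to optimal. We prove worst-case bounds for their objective function, assuming Poisson arrivals and exponential service and setup times. Our simple policies are tuned to the arrival rates, and either keep a fixed number of servers or start new servers at a queue length threshold. At a single site, their worst-case ratio to the optimum is exactly $2$ whenever at least two servers may run. With $K$ sites, no cap on the number of servers, and arbitrary transfer times, the worst-case ratio of these policies with state-oblivious routing is $\sqrt{\frac12\ln\min\{K,\mu/\omega\}}+O(1)$, where $\mu$ is the service rate and $\omega\le\mu$ is the weight given to delay. The matching lower bound holds even if state-oblivious routing is combined with optimal allocation. For any number of uncapped sites, the ratio is at most $2$ if $\omega\ge\mu$, and at most $8$ if the transfer times form a metric.
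\end{abstract}

\begin{IEEEkeywords}
Cloud computing, Dynamic server allocation, Setup delay, Request routing, Worst-case performance gap
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{} cloud service can acquire and release servers as its load changes. Each new server, however, is paid for during a setup delay in which it does no work. The best control policy can therefore be complicated, especially when requests can be sent to any of several sites, and it is natural to ask how much is lost by using a simple one.

Carlsson and Eager~\cite{CE} studied this question for the objective $\omega\lambda R+C$. Here $\lambda$ is the request rate, $R$ is the mean response time, and $C$ is the service rate $\mu$ times the mean number of servers running or in setup. They solved models of several simple policies, obtaining product forms for unlimited server systems, and derived the optimal value for a single server. For multiple servers their comparisons with the optimum are numerical. With $\omega=\mu=1$, they report ratios within $1.2$ for mean setup delay $\Delta=1$ and below $2$ for $\Delta=4$, with the gap growing in $\Delta$. In their two-site examples, state-oblivious routing loses at most about $24\%$. These computations leave open how large the gaps can be for other parameters or for more sites.

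In this paper we bound the gaps over the whole parameter space, keeping the Poisson and exponential assumptions of~\cite{CE}. Our \emph{simple} policies use at each site either a fixed number of servers, or a batching rule that runs setups while the queue is at or above a threshold and releases idle servers immediately. The choice of rule and its parameters may depend on the arrival rates.

First, we extend the product form for the reactive policy of~\cite{CE} to general queue-dependent setup rates and any cap on the number of running servers (Theorem~\ref{thm:decomp}). This gives the performance of the batching rule in closed form.

Second, we derive lower bounds valid for all policies. They show that at a single site the best simple policy is within a factor $2$ of optimal for all $\lambda$, $\mu$, $\Delta$, $\omega$ and every cap that permits stability. For this family of policies the factor is exact whenever the cap is at least two (Theorem~\ref{thm:single}).

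Finally, our main result (Theorem~\ref{thm:main}) concerns $K$ uncapped sites with arbitrary transfer times. Let
\begin{equation}\label{eq:ell}
\ell=\sqrt{\tfrac12\ln\max\{1,\min\{K,\mu/\omega\}\}}.
\end{equation}
Simple allocation with state-oblivious routing is always within a factor $\ell+4$ of jointly optimal allocation and state-dependent routing, and within a factor $2$ when $\omega\ge\mu$. Conversely, the worst-case ratio of state-oblivious routing is at least $\ell-1$, even with optimal allocation. The worst-case gap is thus unbounded, and is determined up to an additive constant. Our examples use many client populations, long setup delays, and transfer times that violate the triangle inequality. This last feature is necessary: for metric transfer times the ratio is at most $8$ (Theorem~\ref{thm:metric}).

\textit{Outline:} Sec.~\ref{sec:related} reviews earlier work and Sec.~\ref{sec:system} defines the model. Sec.~\ref{sec:policies} analyzes the simple policies, and Sec.~\ref{sec:optimal} gives the lower bounds. The two are compared for one site in Sec.~\ref{sec:single} and for many sites in Sec.~\ref{sec:routing}. Sec.~\ref{sec:conclusions} closes with open questions.

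\section{Related Work}\label{sec:related}

Starting a single server after a threshold number of arrivals goes back to Yadin and Naor~\cite{YN} and Heyman~\cite{Hey}. The resulting queue length has a decomposition of the type studied by Fuhrmann and Cooper~\cite{FC}. Artalejo et al.~\cite{AEL} solved the multi-server queue with one setup at a time. Gandhi et al.~\cite{GHA} gave a decomposition for that queue and also solved an infinite server model with one setup per waiting request. Phung-Duc~\cite{PD} gives exact solutions for the finite server version of the latter model. Theorem~\ref{thm:decomp} is a direct extension of the decompositions and product forms in this line of work, and serves here as a tool.

Concerning optimality, Gandhi et al.~\cite{GGHK} proposed choosing from a small set of natural policies. For the product of energy and response time, they proved this optimal for one server and gave evidence of near-optimality for many. Maccio and Down established threshold properties of optimal policies~\cite{MD15}, and showed that many policies become optimal as the number of servers grows at fixed load~\cite{MD18}. Routing to servers that can be switched off has been studied with fixed probabilities~\cite{MD13} and, for two queues, with Markov decision methods~\cite{HDLA}.

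Related batching problems appear in the study of online algorithms. Azar et al.~\cite{ACKT} prove lower bounds of square-root-logarithmic order for set cover with delay, and Mari et al.~\cite{MPRS} obtain a constant ratio for multi-level aggregation with Poisson arrivals. Both compare online with offline decisions.

The closest work to ours is~\cite{CE}. Our results differ from it, and from the work above, in that (1) the guarantees hold uniformly over arrival rates and setup delays, (2) they cover any number of sites, and (3) they determine the worst-case gap between two online classes, namely state-oblivious and state-dependent routing. Among our tools, the harmonic sums in Sec.~\ref{sec:upper} resemble the analysis of greedy set cover~\cite{Chv}, and Sec.~\ref{sec:metric} adapts the facility location method of Mettu and Plaxton~\cite{MP}.

\section{System Description and Metrics}\label{sec:system}

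There are $K$ sites and finitely many client populations. Population $j$ generates requests as a Poisson process of rate $\lambda_j>0$. Each request is routed on arrival and remains at the chosen site until served. Sending a request of population $j$ to site $i$ adds a transfer time $d_{ji}\ge0$ to its response time. As in~\cite{CE}, the request itself reaches the site immediately.

Service times are exponential with rate $\mu$, setup times are exponential with mean $\Delta>0$, and all of these variables and the arrival processes are independent. A server can be released, or a setup canceled, at any time. At most $s\in\{1,2,\dots,\infty\}$ setups may be in progress at a site, where $s=\infty$ allows any finite number. We write $\delta=\Delta/s$, with $1/\infty=0$. In single-site results we also allow a cap $\mb\le\infty$ on the number of running servers, with $\lambda<\mb\mu$. In multi-site results there is no cap.

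Let $N_i$, $M_i$, $B_i$ and $A_i$ be the numbers of requests, running servers, busy servers and setups in progress at site $i$. All are initially zero. Let $x_{ji}(t)$ be the probability, given the past, that a request of population $j$ arriving at time $t$ is sent to site $i$. For a routing matrix $x$, put
\[
\Lambda_i(x)=\sum_j\lambda_jx_{ji},\qquad D(x)=\omega\sum_{j,i}\lambda_jx_{ji}d_{ji},
\]
where $\omega>0$. By Little's Law, the objective of~\cite{CE} takes the form
\begin{equation}\label{eq:obj}
J=\limsup_{T\to\infty}\frac1T\,\E\int_0^T\Big[D(x(t))+\sum_i\big(\omega N_i+\mu M_i+\mu A_i\big)\Big]dt .
\end{equation}
For single-site results there is one population, of rate $\lambda$, and no transfer time.

A policy may use the rates, the entire past, timers and randomization, and may choose which requests its running servers work on. It does not know future arrivals or remaining service and setup times. This class includes the policies of the semi-Markov decision models in~\cite{CE}. Routing is \emph{state-oblivious} if $x(t)$ is a fixed matrix. We write $\Jopt$ for the infimum of $J$ over all policies, and $\Jobl$ for the infimum over policies with state-oblivious routing.

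Dividing~\eqref{eq:obj} by $\mu$ and rescaling time changes no ratio. \emph{From now on $\mu=1$, so that $\omega$ stands for $\omega/\mu$.}

\section{Policies and Models}\label{sec:policies}

This section considers one site with Poisson arrivals of rate $\lambda>0$. Let $L_c$ be the mean number of requests in an M/M/$c$ queue with this arrival rate, with $L_\infty=\lambda$.

\subsection{Static Allocation}

A \emph{static} policy keeps $c>\lambda$ servers running permanently and has objective value $c+\omega L_c$. The following elementary estimates are proved in the Appendix.

\begin{lemma}\label{lem:static}
Each of the following holds for a suitable integer $c>\lambda$:
\begin{enumerate}
\item[(i)] $c+\omega L_c\le 1+2(1+\omega)\lambda$;
\item[(ii)] $c+\omega L_c\le 2\max\{1,\lambda\}+2\omega\lambda$ and $c-1\le\lambda+\max\{1,\lambda\}$;
\item[(iii)] $c+\omega L_c\le\frac54+(\frac34+2\omega)\lambda$, provided $\omega\ge1$.
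\end{enumerate}
\end{lemma}

\subsection{Reactive Allocation}

Under a \emph{reactive} policy, a server that finishes a request takes a waiting request if there is one, and is released otherwise. Let $(q,k)$ denote the state with $q$ requests waiting and $k$ in service. Setups complete at total rate $a_q$ if $k<\mb$, where $a_0=0$, and none are run if $k=\mb$. Thus the chain moves to $(q+1,k)$ at rate $\lambda$, and to $(q-1,k+1)$ at rate $a_q$ if $k<\mb$. At rate $k$ it moves to $(q-1,k)$ if $q\ge1$, and to $(0,k-1)$ if $q=0$.

\begin{theorem}\label{thm:decomp}
Suppose $\lambda<\mb$ and $\liminf_q a_q>0$. Let $Y$ be the stationary number of requests in an M/M/$\mb$ queue, and let $U$ be independent of $Y$ with
\[
u_q:=\Pr(U=q)=u_0\prod_{l=1}^q\frac{\lambda}{\lambda+a_l}.
\]
Then the stationary state is distributed as $\big(U+(Y-\mb)^+,\ \min\{Y,\mb\}\big)$.
\end{theorem}

\begin{IEEEproof}
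The chain is irreducible. It is nonexplosive because every transition other than an arrival decreases $2q+k$. It therefore suffices to check flow balance. With $v_k=\Pr(Y=k)$ and $v_{-1}=0$, we have $kv_k=\lambda v_{k-1}$ for $k\le\mb$, and $(\lambda+a_{q+1})u_{q+1}=\lambda u_q$.

For $k<\mb$ the proposed probability is $u_qv_k$. The flow into $(q,k)$ from $(q+1,k)$ and $(q+1,k-1)$ is
\[
ku_{q+1}v_k+a_{q+1}u_{q+1}v_{k-1}=\lambda u_qv_{k-1}=ku_qv_k .
\]
The remaining inflow is $\lambda u_{q-1}v_k=(\lambda+a_q)u_qv_k$ if $q\ge1$, and $(k+1)u_0v_{k+1}=\lambda u_0v_k$ if $q=0$. The total equals the outflow $(\lambda+a_q+k)u_qv_k$.

For $k=\mb<\infty$ the proposed probability is $p_q=v_{\mb}\sum_{l=0}^qu_{q-l}(\lambda/\mb)^l$. With $p_{-1}=0$, it satisfies $\mb p_q=\lambda p_{q-1}+\lambda u_qv_{\mb-1}$. Hence the inflow is
\[
\lambda p_{q-1}+\mb p_{q+1}+a_{q+1}u_{q+1}v_{\mb-1}
=\lambda p_{q-1}+\lambda p_q+\lambda u_qv_{\mb-1}=(\lambda+\mb)p_q,
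\]
which is the outflow.
\end{IEEEproof}

The reactive product form of~\cite{CE} is the case $\mb=\infty$, $a_q=\min\{q,s\}/\Delta$.

A \emph{batching} policy has integer parameters $b\ge1$ and $1\le\sigma\le s$. It is the reactive policy that runs $\sigma$ setups whenever $q\ge b$ and $k<\mb$, and none otherwise. Put $y=\lambda\Delta/\sigma$. Then $u_q=1/(b+y)$ for $q<b$, and each later term is $y/(1+y)$ times the preceding one. Consequently
\[
\Pr(U\ge b)=\frac{y}{b+y},\qquad \E U=y+\frac{b(b-1)}{2(b+y)} .
\]
The mean number of running servers is $\lambda$, so the objective value is
\begin{equation}\label{eq:batch}
\lambda+\omega L_{\mb}+\omega\,\E U+\Pr(Y<\mb)\,\frac{\lambda\Delta}{b+y}.
\end{equation}
For $\mb=\sigma=1$ this agrees with the single server formulas of~\cite{CE}.

\subsection{The Best Simple Policy}

Let $f(\lambda)$ be the infimum of the objective over static and batching policies, with $f(0)=0$. Taking $\sigma=s$ in~\eqref{eq:batch}, or letting $\sigma\to\infty$ if $s=\infty$, gives
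\begin{equation}\label{eq:eta}
f(\lambda)\le\lambda+\omega L_{\mb}+\eta,\qquad
\eta:=\omega\lambda\delta+\min_{b\ge1}\frac{\lambda\Delta+\omega b(b-1)/2}{b+\lambda\delta}.
\end{equation}
Minima over $b$ are always over integers. When there is no cap, choosing $b=\max\{1,\lceil\beta\rceil\}$ shows that for every real $\beta\ge0$,
\begin{equation}\label{eq:beta}
f(\lambda)\le(1+\omega)\lambda+\omega\delta\lambda+\frac{\lambda\Delta}{\max\{1,\beta\}}+\frac{\omega\beta}{2}.
\end{equation}

A \emph{simple} policy uses state-oblivious routing and a static or batching policy at each site. Each site then sees Poisson arrivals, so the infimum over simple policies is
\begin{equation}\label{eq:jsim}
\Jsim=\inf_x\Big[D(x)+\sum_if(\Lambda_i(x))\Big].
\end{equation}
Clearly $\Jopt\le\Jobl\le\Jsim$.

\section{Optimal Policies}\label{sec:optimal}

We do not compute an optimal policy. Instead, we derive constraints that every policy satisfies.

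\subsection{Balance Relations}

Fix a policy with $J<\infty$. There is a sequence $T_r\to\infty$ along which $\E\sum_iN_i(T_r)$ is bounded. For a process $X$, let $\av X$ be the limit of $T_r^{-1}\E\int_0^{T_r}X\,dt$ along a fixed free ultrafilter on the indices $r$. This is linear and monotone in $X$, and equals the usual long-run average whenever that exists. We have
\begin{equation}\label{eq:split}
\av D+\sum_iJ_i\le J,\qquad J_i:=\omega\av{N_i}+\av{M_i}+\av{A_i}.
\end{equation}

Consider one site and omit its index from the processes. Its arrival intensity is $\Lambda=\Lambda_i(x(t))$. Call the site \emph{cold} when $M=0$, and let $Z$ be the indicator of this event. Mark the requests of some set of populations, and let $\Lambda'$ be the intensity of marked arrivals at the site. Unless stated otherwise, all requests are marked.

Let $n$ be the number of marked requests that have arrived while the site was cold, counted since its latest setup completion (or since time $0$). None of these requests has received service, and $n=0$ when $Z=0$. Thus
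\[
B+n\le N,\qquad B\le M,\qquad 1-Z\le M.
\]

\begin{lemma}\label{lem:balance}
For every summable $\varphi:\{0,1,\dots\}\to[0,\infty)$,
\begin{align}
\av\Lambda&=\av B,\label{eq:b1}\\
\Delta\av{Z\Lambda'}&=\av{nA},\quad\text{and hence}\quad\delta\av{Z\Lambda'}\le\av n,\label{eq:b2}\\
\Delta\av{Z\Lambda'\varphi(n)}&\le\av{ZA}\sum_{q\ge0}\varphi(q).\label{eq:b3}
\end{align}
\end{lemma}

\begin{IEEEproof}
Requests depart with intensity $B$. The count $n$ increases with intensity $Z\Lambda'$ and is reset to zero with intensity $A/\Delta$. Therefore
\[
\E N(T)=\E\int_0^T(\Lambda-B)\,dt,\qquad \E n(T)=\E\int_0^T(Z\Lambda'-nA/\Delta)\,dt .
\]
Both left sides are bounded along $T_r$. Together with $A\le s$, this proves~\eqref{eq:b1} and~\eqref{eq:b2}.

For~\eqref{eq:b3}, cut $[0,T]$ at the setup completions that occur while the site is cold. The expected number of pieces is $1+\E\int_0^TZA\,dt/\Delta$. Charge $\varphi(n)$ to each marked arrival that finds the site cold, using the value of $n$ just before the arrival. Within a piece these values of $n$ are distinct, so the piece is charged at most $\sum_q\varphi(q)$. The expected total charge is $\E\int_0^TZ\Lambda'\varphi(n)\,dt$. Dividing by $T$ and taking limits completes the proof.
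\end{IEEEproof}

\subsection{Lower Bounds for One Site}

Define
\[
g(\lambda)=\min_{b\ge1}\Big[\frac{\lambda\Delta}{b}+\frac{\omega(b-1)}2\Big],\qquad h(\lambda)=\min\{1,g(\lambda)\}.
\]
The function $h$ is concave and nondecreasing, with $h(0)=0$ and slope at most $\Delta$. Hence $\pi(\lambda)=h(\lambda)/\lambda$, with $\pi(0)=\Delta$, is positive and nonincreasing. The arithmetic-geometric mean inequality gives
\begin{equation}\label{eq:g}
g(\lambda)\ge\sqrt{2\omega\lambda\Delta}-\frac\omega2,\qquad
g(\lambda)\ge\min\{\lambda\Delta,\sqrt{\omega\lambda\Delta}\},
\end{equation}
where the second bound uses $(b-1)/2\ge b/4$ for $b\ge2$.

\begin{lemma}\label{lem:price}
If $\Lambda'\le V$ at all times for a constant $V$, then $J_i\ge\pi(V)\av{\Lambda'}$. In particular, a site with constant arrival intensity $\lambda$ has $J_i\ge h(\lambda)$.
\end{lemma}

\begin{IEEEproof}
We may assume $V>0$. Let $\varphi(q)=(\pi(V)-\omega q/V)^+$. Since $V\pi(V)\le g(V)$,
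\[
\sum_q\varphi(q)=\max_{b\ge1}\Big[b\,\pi(V)-\frac{\omega b(b-1)}{2V}\Big]\le\Delta .
\]
When the site is cold, $\pi(V)\Lambda'\le\Lambda'\varphi(n)+\omega n$. Otherwise $\pi(V)\Lambda'\le1\le M$. Averaging and applying~\eqref{eq:b3} gives $\pi(V)\av{\Lambda'}\le\av A+\omega\av n+\av M\le J_i$.
\end{IEEEproof}

For the exact single-site ratio we also need to account for the time that requests spend waiting for setups.

\begin{lemma}\label{lem:poisson}
A site with constant arrival intensity $\lambda>0$ has $J_i\ge\omega\lambda+\max\{\lambda,\min\{1,\eta\}\}$.
\end{lemma}

\begin{IEEEproof}
Put $\theta=\eta-\omega\lambda\delta>0$ and $\varphi(q)=(\theta-\omega q)^+/\lambda$. By the definition of $\eta$,
\[
\lambda\sum_q\varphi(q)=\max_{b\ge1}\big[b\theta-\omega b(b-1)/2\big]\le\lambda\Delta-\lambda\delta\theta .
\]
Thus~\eqref{eq:b3} gives $\av{Z(\theta-\omega n)^+}\le(1-\theta/s)\av{ZA}$, while~\eqref{eq:b2} gives $\omega\lambda\delta\av Z=\omega\av{nA}/s$. Writing $\theta=\omega n+(\theta-\omega n)^+-(\omega n-\theta)^+$, we obtain
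\[
\eta\av Z\le\omega\av n+\av{ZA}+\Big\langle Z\Big[\frac As(\omega n-\theta)-(\omega n-\theta)^+\Big]\Big\rangle .
\]
The last term is nonpositive because $0\le A/s\le1$. With~\eqref{eq:b1}, this yields $J_i\ge\omega\lambda+\eta\av Z+\av M$. The claim follows from $\av M\ge\lambda$ and $\av M\ge1-\av Z$.
\end{IEEEproof}

\section{Performance Comparisons at a Single Site}\label{sec:single}

The next result treats single, dual and unlimited server systems together.\footnote{Our cap counts running servers, whereas the cap in~\cite{CE} also counts servers in setup. Theorem~\ref{thm:single} holds under either convention if $s=1$ or $\mb=\infty$, since the policies used in its proof then obey the stricter cap.}

\begin{theorem}\label{thm:single}
At a single site, $\Jsim\le2\Jopt$ for all $\omega$, $\Delta$, $s$ and $\lambda<\mb\le\infty$. For every $s$ and every $\mb\ge2$, the supremum of $\Jsim/\Jopt$ over $\lambda$, $\omega$ and $\Delta$ equals $2$.
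\end{theorem}

\begin{IEEEproof}
Consider any policy with $J<\infty$. Its departure rate is at most $\min\{N,\mb\}$, so by the usual coupling $N$ dominates an initially empty M/M/$\mb$ queue. Hence $J\ge\lambda+\omega L_{\mb}$.

If $\eta\le1$, Lemma~\ref{lem:poisson} gives $J\ge\eta$, and~\eqref{eq:eta} gives $f(\lambda)\le2J$. If $\eta>1$, the same lemma gives $J\ge\omega\lambda+\max\{1,\lambda\}$. Take $c$ from Lemma~\ref{lem:static}(ii). When $c\le\mb$, the static policy with $c$ servers has value at most $2J$. Otherwise $\mb\le c-1$, and the static policy with $\mb$ servers has value at most $\max\{1,\lambda\}+\lambda+\omega L_{\mb}\le2J$.

For the second claim take $\lambda=1$, $\omega=\varepsilon^2$ and $\Delta=4/\omega$, with $0<\varepsilon<1$. A static policy needs at least two servers. For a batching policy, $\E U\ge(b+y-1)/2$. Also $\Pr(Y<\mb)\ge1/2$, since $\E\min\{Y,\mb\}=1$. So~\eqref{eq:batch} is at least
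\[
1+\frac{\omega(b+y-1)}2+\frac{\Delta}{2(b+y)}\ge1+\sqrt{\omega\Delta}-\frac\omega2\ge2 .
\]
Thus $\Jsim\ge2$.

Now split the arrivals at random within the site. Send a fraction $1-\varepsilon$ to one permanent server, which contributes at most $1+\varepsilon$ to the objective. Serve the rest with a second server, operated by the batching policy with cap $1$, $\sigma=1$ and $b=\lceil\sqrt{2\varepsilon\Delta/\omega}\,\rceil$. By~\eqref{eq:batch}, it contributes at most $\varepsilon+\omega\varepsilon/(1-\varepsilon)+4\varepsilon+\sqrt{8\varepsilon}$. Hence $\Jopt\le1+o(1)$ as $\varepsilon\to0$.
\end{IEEEproof}

\section{Worst-Case Benefits of State-Dependent Routing}\label{sec:routing}

We now allow any number of sites, with no cap on the number of servers. Recall $\ell$ from~\eqref{eq:ell}, and that $\mu=1$.

\begin{theorem}\label{thm:main}
Fix $K\ge1$, $\omega>0$ and $1\le s\le\infty$, and let the sites be uncapped.
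\begin{enumerate}
\item[(a)] For all $\Delta$, populations and transfer times, $\Jsim\le(\ell+4)\Jopt$.
\item[(b)] If $\omega\ge1$, the factor in (a) can be replaced by $2$.
\item[(c)] The supremum of $\Jobl/\Jopt$ over $\Delta$, populations and transfer times is at least $\ell-1$.
\end{enumerate}
In particular, the suprema of $\Jobl/\Jopt$ and of $\Jsim/\Jopt$ both lie in $[\ell-1,\ell+4]$.
\end{theorem}

\subsection{Upper Bounds}\label{sec:upper}

Fix any policy with $J<\infty$. The routing matrix that it uses at any one instant could be used permanently by a simple policy. By~\eqref{eq:jsim}, at every time and on every sample path,
\begin{equation}\label{eq:freeze}
\Jsim\le D(x(t))+\sum_if\big(\Lambda_i(x(t))\big).
\end{equation}
We bound the average of the right side one site at a time. The main step is to choose the batch size in~\eqref{eq:beta} according to the backlog $n$ that the given policy is currently tolerating. Its delay cost then pays for the term $\omega\beta/2$, and by~\eqref{eq:b3} its setup cost pays for the term containing $\Delta$.

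\subsubsection{The case $\omega\ge1$}
When $Z=1$ and $n=0$, use~\eqref{eq:beta} with $\beta=0$, together with $\omega\delta\le(\omega-1)\delta+\Delta$. At all other times $M+n\ge1$, and we use Lemma~\ref{lem:static}(iii). In both cases
\[
f(\Lambda)\le\tfrac54(M+n)+(\tfrac34+2\omega)\Lambda+(\omega-1)\delta Z\Lambda+2\Delta Z\Lambda\one\{n=0\}.
\]
Lemma~\ref{lem:balance} and $B\le M$ now give
\[
\av{f(\Lambda)}\le2\av M+2\omega\av B+(\omega+\tfrac14)\av n+2\av A\le2J_i .
\]
By~\eqref{eq:freeze} and~\eqref{eq:split}, $\Jsim\le2J$. This proves (b), and (a) for $\omega\ge1$.

\subsubsection{A bound in terms of $\omega$}
Let $\omega<1$ and $\gamma=1+\sqrt{\frac12\ln(1/\omega)}$. Define $\varphi(q)=1/\max\{1,2\gamma q\}$ for $q\le1/\omega$, and $\varphi(q)=0$ for larger $q$. Then
\[
\sum_q\varphi(q)\le1+\frac{1+\ln(1/\omega)}{2\gamma}\le1+\gamma .
\]
When $Z=1$ and $n\le1/\omega$, use~\eqref{eq:beta} with $\beta=2\gamma n$. At all other times $M+\omega n\ge1$, and we use Lemma~\ref{lem:static}(i). In both cases
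\[
f(\Lambda)\le M+2(1+\omega)\Lambda+\gamma\omega n+\omega\delta Z\Lambda+\Delta Z\Lambda\varphi(n).
\]
By Lemma~\ref{lem:balance},
\[
\av{f(\Lambda)}\le3\av M+2\omega\av B+(\gamma+1)\big(\omega\av n+\av A\big)\le(\gamma+2)J_i .
\]
Summing over the sites yields
\begin{equation}\label{eq:omegabound}
\Jsim\le\Big(3+\sqrt{\tfrac12\ln(1/\omega)}\Big)J .
\end{equation}

\subsubsection{A bound in terms of $K$}
Since~\eqref{eq:freeze} holds at every instant, we may discard the instants at which some backlog is unusually large. Let $\gamma=1+\sqrt{\frac12\ln K}$, and choose constants $m_i>\av{n_i}$. Let $G$ be the indicator of the event that $n_i\le(\gamma+3)Km_i$ for every $i$. Markov's inequality and a union bound give $\av G\ge(\gamma+2)/(\gamma+3)$.

For site $i$, define $\varphi(q)=1/\max\{1,2\gamma q+2m_i\}$ for $q\le(\gamma+3)Km_i$, and $\varphi(q)=0$ for larger $q$. Then
\[
\sum_q\varphi(q)\le1+\int_0^{(\gamma+3)Km_i}\frac{dz}{2\gamma z+2m_i}
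=1+\frac{\ln\big(1+\gamma(\gamma+3)K\big)}{2\gamma}\le\gamma+2 .
\]
The last step holds because the logarithm is at most
\[
\ln K+2\ln(\gamma+2)\le2(\gamma-1)^2+2(\gamma+1)\le2\gamma(\gamma+1).
\]
When $G=1$, use~\eqref{eq:beta} with $\beta=2\gamma n+2m_i$ if the site is cold, and Lemma~\ref{lem:static}(i) otherwise. This gives
\[
Gf(\Lambda)\le M+2(1+\omega)\Lambda+\omega(\gamma n+m_i)+\omega\delta Z\Lambda+\Delta Z\Lambda\varphi(n).
\]
By Lemma~\ref{lem:balance},
\begin{align*}
\av{Gf(\Lambda)}&\le3\av M+2\omega\av B+(\gamma+1)\omega\av n+\omega m_i+(\gamma+2)\av A\\
&\le(\gamma+2)J_i+\omega\big(m_i-\av{n_i}\big).
\end{align*}
Multiply~\eqref{eq:freeze} by $G$, average, and let each $m_i$ decrease to $\av{n_i}$. We obtain $\frac{\gamma+2}{\gamma+3}\Jsim\le(\gamma+2)J$, that is,
\[
\Jsim\le\Big(4+\sqrt{\tfrac12\ln K}\Big)J .
\]
Together with~\eqref{eq:omegabound}, this proves (a).\hfill$\blacksquare$

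\subsection{A Matching Example}

Part (c) is trivial for $\omega\ge1$. So let $\omega<1$, and put
\[
\kappa=\min\{K,1/\omega\},\qquad k=\lfloor\kappa\rfloor,\qquad H=\sum_{r=1}^k\frac1{r+1},\qquad\nu=\frac1{2\omega\Delta}.
\]
We will let $\Delta\to\infty$ with $K$ and $\omega$ fixed. For each nonempty $S\subseteq\{1,\dots,k\}$, create a population of rate
\[
\lambda_S=\nu\int_0^1p^{|S|}(1-p)^{k-|S|}\,dp .
\]
Its transfer time is $0$ to the sites in $S$, which we call its \emph{near} sites, and $\Delta/\omega$ to all other sites. For any ordering of the sites $1,\dots,k$, the populations whose first near site is in position $r$ have total rate
\begin{equation}\label{eq:zr}
z_r=\nu\int_0^1p(1-p)^{r-1}dp=\frac{\nu}{r(r+1)} .
\end{equation}

\subsubsection{State-oblivious routing}
By Lemma~\ref{lem:price}, a policy with fixed routing matrix $x$ has $J\ge D(x)+\sum_ih(\Lambda_i(x))$, however it allocates servers. Moving traffic of rate $z$ from a site that is not near to one that is near lowers $D$ by $\Delta z$, and raises the sum by at most $\Delta z$. To bound this expression from below, we may therefore assume that only near sites are used.

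By~\eqref{eq:zr}, any $r$ of the $k$ sites then receive total rate at most $z_1+\dots+z_r$, with equality for $r=k$. In other words, $(z_1,\dots,z_k)$ majorizes the vector of loads. Karamata's inequality states that the sum of a concave function over a vector is at least its sum over any vector that majorizes it. By~\eqref{eq:g}, $h(z_r)\ge1/(r+1)-\omega/2$. Since $k\omega\le1$,
\begin{equation}\label{eq:obl}
\Jobl\ge\sum_{r=1}^kh(z_r)\ge H-\tfrac12 .
\end{equation}

\subsubsection{State-dependent routing}
Let $\tau=\Delta\sqrt{2/H}$. The sites $1,\dots,k$ take turns in cyclic order, with one turn at each of the times $\tau,2\tau,\dots$. A request is routed to the near site whose next turn comes first. At its turn, a site \emph{seals} the requests it has received since its previous turn, and starts a setup unless one is already in progress. When a setup completes, the new server takes all sealed requests at that site that are not yet assigned to a server, serves them, and is released. This policy never runs two setups at once at a site, so it is feasible for every $s$. It incurs no transfer time, and its objective value has four parts.
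\begin{enumerate}
\item Setups start at rate at most $1/\tau$, and contribute at most $\Delta/\tau=\sqrt{H/2}$.
\item A request whose first near site is $r$-th in the current order waits at most $r\tau$ to be sealed. By~\eqref{eq:zr}, this waiting contributes at most $\omega\sum_rz_rr\tau=\omega\nu\tau H=\sqrt{H/2}$.
\item A sealed request waits a mean time $\Delta$ for the setup to complete. This contributes at most $\omega\nu\Delta=1/2$.
\item A server that takes $W$ requests then incurs expected cost $W+\omega W(W+1)/2$. Here $W$ is a sum of a geometric number of Poisson variables. The geometric parameter depends only on $k\tau/\Delta$, and the Poisson means are at most $\nu\tau$. Neither quantity depends on $\Delta$, so $\E W^2$ is bounded uniformly in $\Delta$. Such servers start at rate at most $1/\tau$, so this part is $O(1/\Delta)$.
\end{enumerate}
Hence $\Jopt\le\sqrt{2H}+\frac12+O(1/\Delta)$. Let $\Delta\to\infty$ and use~\eqref{eq:obl} and $H\ge\frac12$. The supremum in (c) is then at least
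\[
\frac{H-1/2}{\sqrt{2H}+1/2}=\frac{(\sqrt{2H}-1)(\sqrt{2H}+1)}{2\sqrt{2H}+1}\ge\sqrt{H/2}-\tfrac12 .
\]
Finally, the trapezoid rule gives $H\ge\ln(k+1)-\frac12\ge\ln\kappa-\frac12$. So $\ell\le\sqrt{H/2+1/4}\le\sqrt{H/2}+\frac12$, which proves (c).\hfill$\blacksquare$

\subsection{Metric Transfer Times}\label{sec:metric}

The example relies on overlapping sets of near sites. The triangle inequality rules out this source of growth.

\begin{theorem}\label{thm:metric}
Suppose that the populations and the uncapped sites are points of a metric space, and that $d_{ji}$ is the distance from $j$ to $i$. Then $\Jsim\le8\Jopt$.
\end{theorem}

\begin{IEEEproof}
By Theorem~\ref{thm:main}(b) we may assume $\omega<1$. We first note that
\begin{equation}\label{eq:fh}
f(\lambda)\le2(1+\omega)\lambda+2h(\lambda).
\end{equation}
If $g(\lambda)\ge1$, this follows from Lemma~\ref{lem:static}(i). If $g(\lambda)<1$, the second bound in~\eqref{eq:g} implies $\omega\lambda\Delta\le g(\lambda)$. Then $\eta\le\omega\lambda\delta+g(\lambda)\le2g(\lambda)$, and~\eqref{eq:eta} applies.

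Write $w(\cdot,\cdot)$ for $\omega$ times the distance. Let $V_i(r)$ be the total rate of the populations with $w(j,i)\le r$, and define
\[
r_i=\min\{r\ge0:\pi(V_i(r))\le r\},\qquad\alpha_j=\min_i\max\{w(j,i),r_i\}.
\]
The function $\pi(V_i(\cdot))$ is a positive, nonincreasing, right-continuous step function. So $r_i$ exists and is positive, and
\[
\pi(V_i(r_i))\le r_i\le\pi(V_i(r_i-)).
\]

Consider any policy with $J<\infty$. At site $i$, mark the populations with $w(j,i)<r_i$. Lemma~\ref{lem:price} gives $J_i\ge r_i\av{\Lambda_i'}$. We have $\alpha_j\le r_i$ if $j$ is marked at $i$, and $\alpha_j\le w(j,i)$ otherwise. Therefore
\begin{equation}\label{eq:alpha}
\sum_j\lambda_j\alpha_j=\sum_{j,i}\lambda_j\av{x_{ji}}\alpha_j\le\av D+\sum_ir_i\av{\Lambda_i'}\le J .
\end{equation}

To construct a simple policy, scan the sites in nondecreasing order of $r_i$. Select site $i$ unless some previously selected site $e$ has $w(i,e)\le3r_i$. Distinct selected sites satisfy $w(i,e)>3\max\{r_i,r_e\}$, so their balls $\{j:w(j,i)\le r_i\}$ are disjoint. For each $j$, the site attaining $\alpha_j$ was either selected, or rejected because of an earlier selected site. Thus there is a selected site $e(j)$ with $r_{e(j)}\le\alpha_j$ and $w(j,e(j))\le4\alpha_j$.

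If $j$ lies in the ball of a selected site $i$, route it to $i$. In that case $r_i\le2\alpha_j$: this is clear if $i=e(j)$, and otherwise $3r_i<w(i,e(j))\le r_i+4\alpha_j$. Route every other population $j$ to $e(j)$. In both cases the site $i$ that receives $j$ satisfies $w(j,i)+2r_i\le6\alpha_j$.

A selected site $i$ has load $\Lambda_i\ge V_i(r_i)$, and so $h(\Lambda_i)\le r_i\Lambda_i$. By~\eqref{eq:fh},
\[
\Jsim\le2(1+\omega)\sum_j\lambda_j+6\sum_j\lambda_j\alpha_j\le8J,
\]
where the last step uses~\eqref{eq:alpha} and the bound $J\ge(1+\omega)\sum_j\lambda_j$ implied by~\eqref{eq:b1}.
\end{IEEEproof}

\section{Conclusions}\label{sec:conclusions}

We have bounded the gaps that Carlsson and Eager examined numerically, for Poisson arrivals, exponential service and setup times, and simple policies tuned to the arrival rates. Three conclusions follow. (1) At one site, the gap between the best static or batching policy and the optimum never exceeds a factor $2$, however long the setup delay. (2) With uncapped sites, state-oblivious routing stays within a constant factor of optimal if $\omega\ge\mu$ or if the transfer times are metric. (3) With uncapped sites, $\omega\le\mu$ and arbitrary transfer times, its worst-case ratio is $\sqrt{\frac12\ln\min\{K,\mu/\omega\}}+O(1)$, and replacing simple allocation by optimal allocation changes this ratio by at most an additive constant.

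Several questions remain. We do not claim that the multi-site constants $2$ and $8$ are best possible. Our multi-site bounds do not cover capped sites, which were used in the two-site experiments of~\cite{CE}. Our guarantees also do not extend to a single policy whose parameters are fixed independently of the arrival rates.

\appendix[Estimates for Static Allocation]

We prove Lemma~\ref{lem:static}. Write $\rho=\lambda/c$, and let $Q_c=L_c-\lambda$ be the mean number of waiting requests. The standard M/M/$c$ formula is $Q_c=P\rho/(1-\rho)$, where $P$ is the probability that all servers are busy. The mean number of busy servers is $\lambda$, so $P\le\rho$ and
\begin{equation}\label{eq:Q}
Q_c\le\frac{\rho^2}{1-\rho}=\frac{\lambda^2}{c(c-\lambda)} .
\end{equation}
In particular, $Q_c\le\rho\le\lambda$ if $\rho\le1/2$, and $Q_c\le2\rho\le\lambda$ if $\rho\le2/3$ and $c\ge2$.

\emph{Part (i).} Take $c=\lceil2\lambda\rceil$. Then $c\le1+2\lambda$ and $L_c\le2\lambda$.

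\emph{Part (ii).} For $\lambda\le1$ take $c=2$. For $\lambda\ge3/2$ take $c=\lfloor2\lambda\rfloor\ge3$, so that $\rho<(c+1)/(2c)\le2/3$. In both cases $c\le2\max\{1,\lambda\}$ and $L_c\le2\lambda$.

For $1<\lambda<3/2$, average the choices $c=2$ and $c=3$ with weights $3-2\lambda$ and $2\lambda-2$. The average of $c$ is $2\lambda$. Since $\lambda(3-2\lambda)\le2-\lambda$, inequality~\eqref{eq:Q} gives $(3-2\lambda)Q_2\le\lambda/2$. Also $Q_3\le1/2\le\lambda/2$. The average of $c+\omega L_c$ is thus at most $2\lambda+2\omega\lambda$, so one of the two choices meets the bound. Every choice above satisfies $c-1\le\lambda+\max\{1,\lambda\}$.

\emph{Part (iii).} Take $c=\lceil\frac32\lambda+\frac14\rceil$. If $c=1$, then $\lambda\le1/2$ and $c+\omega L_c\le1+2\omega\lambda$. If $c\ge2$, then $\rho<2/3$ and $Q_c\le\lambda$. Since
\[
c+\omega L_c\le c+Q_c+(2\omega-1)\lambda,
\]
it suffices to show that
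\[
\frac{\lambda^2}{c(c-\lambda)}\le\frac54+\frac74\lambda-c
\qquad\text{for }\ \frac{4c-5}6\le\lambda\le\frac{4c-1}6 .
\]
The left side is convex in $\lambda$ and the right side is linear, so we check the endpoints. At the left endpoint the right side equals $\lambda/4$, and the inequality reduces to $2c^2-11c+20\ge0$, which always holds. At the right endpoint the right side equals $1+\lambda/4\ge1+\rho/2$, and $\rho^2/(1-\rho)\le1+\rho/2$ for $\rho\le2/3$.\hfill$\blacksquare$

\end{document}
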